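# A Short Proof of the Optimal Mix Strategy for Unit Delay and an Online Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mix that merges two independent Bernoulli flows into one link is considered. The link carries two packets per slot, each packet may wait at most one slot, and the eavesdropper works online. Ghaderi and Srikant found the strategy that maximizes anonymity in this setting. We give a short, self-contained proof of their result, using only Gibbs' inequality, a four-by-four table, and the intermediate value theorem. The proof also shows that, from an empty queue, their strategy is within one bit of the optimum over every finite horizon. We then give a short proof of their threshold rule for the Mix with two output links, in their birth-death model.

## I. Introduction

Encryption hides the contents of packets, but not the times at which they enter and leave a router. An eavesdropper who compares these times can follow a flow through the network. The *Mix*, introduced by Chaum [2], counters this attack by holding packets back and releasing them in a different order. Since holding packets costs time, one would like to know how much anonymity a given delay can buy.

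Entropy was proposed as a measure of anonymity in [3], [4]. Bounds on this measure under a strict delay constraint were obtained in [5] for Poisson arrivals. Ghaderi and Srikant [1] studied a slotted model with finite link capacities. Their main result [1, Proposition 1] identifies the optimal strategy for two inputs, one output, a delay of one slot, and an online eavesdropper.

The proof in [1], which is the only one we know, starts from two results on average-reward Markov decision processes. It describes the actions by thirteen parameters and optimizes over them. It then solves the resulting nonlinear system by Brouwer's fixed point theorem, and checks the side conditions by differentiating five auxiliary functions.

Our proof gives each queue state a weight between 1 and 2. For a fixed batch size, the best random choice of output is then worth the logarithm of a sum of weights. Thus all the side conditions reduce to comparisons such as $u+v\ge 2$. The weights come from a single equation in one unknown. The state in which two packets wait needs no equation at all: the weight 2 suffices. No derivative is taken, and no result on decision processes is assumed.

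The general tools are known. Gibbs' inequality is used to solve control problems with entropy rewards in [6]–[8]; the closest in form is Bušić and Meyn [8], who allow exogenous randomness. The final telescoping sum is the usual verification argument of dynamic programming. The strategy itself is due to [1], and the logarithms of our two unknown weights are the relative values $\phi(R)$ and $\phi(B)$ of that paper. Our contribution is the shorter argument.

Section II treats the Mix with one output and contains the main proof. Section III, which is independent of it, treats the threshold rule for two outputs. Section IV concludes. All logarithms are to base 2.

## II. The Mix with Two Inputs and One Output

Red and blue packets arrive as independent i.i.d. Bernoulli processes with rates $\lambda_R,\lambda_B\in[0,1]$, not both zero. The arrival $I_k\in\{\emptyset,R,B,RB\}$ in slot $k$ equals $R$, $B$, and $RB$ with respective probabilities

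$$\alpha=\lambda_R(1-\lambda_B),\qquad \beta=\lambda_B(1-\lambda_R),\qquad \gamma=\lambda_R\lambda_B .$$

Let $Q_k\in\{\emptyset,R,B,RB\}$ be the queue at the end of slot $k$. As in [1], $Q_0=\emptyset$.

In slot $k$ the Mix sends a word $O_k$ in the letters $R,B$, of length $G_k\le2$. The delay constraint is $T=1$, so the word must contain all of $Q_{k-1}$, and it may contain packets of $I_k$. The packets left over form $Q_k$. Hence $Q_{k-1}$, $I_k$, and $O_k$ determine $Q_k$.

A strategy $\psi$ may be randomized and may use the whole past, but not future arrivals. In particular, $I_k$ is independent of $Q_{k-1}$.

The eavesdropper, Eve, sees the arrivals and the batch sizes $G_k$. As assumed in [1, Section II-A], she is online: her decision about $O_k$ is made in slot $k$. Write $X^{(k)}=(X_1,\dots,X_k)$ and $F_k=(I^{(k)},O^{(k-1)},G_k)$.

**Definition 1.** The entropy of $\psi$ over $N$ slots and its anonymity are

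$$H_N^\psi=\sum_{k=1}^N H(O_k\mid F_k),\qquad A^\psi=\liminf_{N\to\infty}\frac{H_N^\psi}{N(\lambda_R+\lambda_B)} .$$

This is the quantity maximized in [1]; see equations (5) and (6) there. The role of the online assumption is explained in Remark 2.

### A. The Optimal Strategy for $T=1$

For $p\in[0,1]$, let $x=x(p)$ and $y=y(p)$ solve the linear system

$$x=\beta(1-y)+\gamma\log(2-p),\qquad y=\alpha(1-x)+\gamma\log(1+p). \tag{1}$$

Since $\alpha\beta\le1/16$, the solution is unique and continuous in $p$. The function

$$p\,2^{x(p)}-(1-p)\,2^{y(p)} \tag{2}$$

is negative at $0$ and positive at $1$, so it has a zero $p^*\in(0,1)$. From now on $x=x(p^*)$ and $y=y(p^*)$. Put

$$d^*=\frac{p^*}{2-p^*},\qquad r^*=\frac{1-p^*}{1+p^*},\qquad w=\alpha x+\beta y+\gamma\log(2^x+2^y).$$

**Proposition 1** (cf. [1, Proposition 1])**.** *Let $\psi^*$ choose its output as follows, where "shuffle" means $RB$ or $BR$ with equal probabilities.*

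| $Q_{k-1}$ | $I_k=\emptyset$ | $I_k=R$ | $I_k=B$ | $I_k=RB$ |
|---|---|---|---|---|
| $\emptyset$ | nothing | nothing | nothing | $R$ with probability $p^*$, else $B$ |
| $R$ | $R$ | $R$ | shuffle | $RR$ with probability $d^*$, else shuffle |
| $B$ | $B$ | shuffle | $B$ | $BB$ with probability $r^*$, else shuffle |

*Then, for every strategy $\psi$ and every $N$,*

$$H_N^\psi\le Nw\qquad\text{and}\qquad H_N^{\psi^*}\ge Nw-1 .$$

*Hence $\psi^*$ is optimal, and $A^{\psi^*}=w/(\lambda_R+\lambda_B)$. If $\lambda_R=\lambda_B$, one may take $p^*=1/2$ and $d^*=r^*=1/3$.*

Note that $\psi^*$ never leaves two packets in the queue, so no rule is needed for the state $RB$.

*Proof.* **The weights.** Eliminating $y$ from (1) gives

$$(1-\alpha\beta)\,x=\beta\bigl(1-\alpha-\gamma\log(1+p^*)\bigr)+\gamma\log(2-p^*)\ge0,$$

because $\alpha+\gamma\le1$. Likewise $y\ge0$. Then (1) gives $x\le\beta+\gamma\le1$ and $y\le\alpha+\gamma\le1$. So $u=2^x$ and $v=2^y$ lie in $[1,2]$. Since (2) vanishes at $p^*$,

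$$p^*=\frac{v}{u+v},\qquad 2-p^*=\frac{2u+v}{u+v},\qquad 1+p^*=\frac{u+2v}{u+v}. \tag{3}$$

Give the queue states the weights

$$W(\emptyset)=1,\qquad W(R)=u,\qquad W(B)=v,\qquad W(RB)=2,$$

and give an output word the weight of the queue that it leaves behind.

**One slot.** For queue $q$ and arrival $i$, the table lists the total weight of the allowed words of length $0$, $1$, and $2$. A dash means that there is no such word.

| $q$ | $i=\emptyset$ | $i=R$ | $i=B$ | $i=RB$ |
|---|---|---|---|---|
| $\emptyset$ | $\boxed{1},\ -,\ -$ | $\boxed{u},\ 1,\ -$ | $\boxed{v},\ 1,\ -$ | $2,\ \boxed{u+v},\ 2$ |
| $R$ | $-,\ \boxed{1},\ -$ | $-,\ \boxed{u},\ 1$ | $-,\ v,\ \boxed{2}$ | $-,\ 2,\ \boxed{2u+v}$ |
| $B$ | $-,\ \boxed{1},\ -$ | $-,\ u,\ \boxed{2}$ | $-,\ \boxed{v},\ 1$ | $-,\ 2,\ \boxed{u+2v}$ |
| $RB$ | $-,\ -,\ \boxed{2}$ | $-,\ -,\ \boxed{2u}$ | $-,\ -,\ \boxed{2v}$ | $-,\ -,\ \boxed{4}$ |

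For example, take $q=R$ and $i=RB$. The word $R$ leaves $RB$ and has weight $2$. The words $RB$, $BR$, $RR$ leave $R$, $R$, $B$ and have total weight $2u+v$. Since $1\le u,v\le2$, the boxed entry is a largest one in every cell. Call it $Z(q,i)$.

Gibbs' inequality states that, for a probability vector $\mu$ and positive numbers $c_j$,

$$H(\mu)+\sum_j\mu_j\log c_j\le\log\sum_jc_j,$$

with equality exactly when $\mu$ is proportional to $c$. (The difference of the two sides is a relative entropy.) A value of $F_k$ fixes $Q_{k-1}$, $I_k$, and the length of $O_k$. Applying the inequality to the conditional law of $O_k$ and averaging, we get

$$H(O_k\mid F_k)+E\log W(Q_k)\le E\log Z(Q_{k-1},I_k). \tag{4}$$

Equality holds if the Mix uses the boxed length and picks among words of that length in proportion to their weights. This is exactly $\psi^*$, because (3) gives $p^*=v/(u+v)$, $d^*=v/(2u+v)$, and $r^*=u/(u+2v)$.

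**Summing over slots.** Average each row of the table over the arrival. By (3) and (1),

$$\begin{aligned}
E\log Z(\emptyset,I_k)&=\alpha x+\beta y+\gamma\log(u+v)=w,\\
E\log Z(R,I_k)&=\alpha x+\beta+\gamma\log(2u+v)=w+x,\\
E\log Z(B,I_k)&=\alpha+\beta y+\gamma\log(u+2v)=w+y,\\
E\log Z(RB,I_k)&=1+\alpha x+\beta y+\gamma\le w+1,
\end{aligned}$$

where the last line uses $u+v\ge2$. As $I_k$ is independent of $Q_{k-1}$, (4) yields

$$H(O_k\mid F_k)+E\log W(Q_k)\le w+E\log W(Q_{k-1}). \tag{5}$$

Equality holds for $\psi^*$, which never visits $RB$. Summing over $k$ gives

$$H_N^\psi\le Nw-E\log W(Q_N),$$

again with equality for $\psi^*$. Both bounds follow from $0\le\log W\le1$.

Finally, if $\lambda_R=\lambda_B$, then (1) is symmetric at $p=1/2$. So $x(1/2)=y(1/2)$, and $1/2$ is a zero of (2). ∎

### B. Computation and Remarks

For any rates, $p^*$ can be found by bisection on (2). For $\lambda_R=\lambda_B=\lambda$, system (1) gives

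$$x=y=\frac{\lambda+\lambda^2(\log3-2)}{1+\lambda-\lambda^2},\qquad A^{\psi^*}=\frac{\lambda+(2-\lambda)x}{2},$$

in agreement with [1].

**Remark 1** (Uniqueness)**.** Let $0<\lambda_R,\lambda_B<1$. The bounds in the proof are then strict, so $1<u,v<2$ and each boxed entry is the only maximum in its cell. A stationary strategy that differs from $\psi^*$ in a state $q$ therefore loses a fixed positive amount in (5) at each visit to $q$.

Every slot without arrivals empties the queue, so $\emptyset$ is visited with positive frequency. An optimal stationary strategy must thus agree with $\psi^*$ at $\emptyset$. It then visits $R$ and $B$ with positive frequency, and must agree with $\psi^*$ there as well. In particular, the zero $p^*$ is unique.

**Remark 2** (The online assumption)**.** In [1], anonymity is first written in terms of $H(O^{(N)}\mid I^{(N)},G^{(N)})$, which is then replaced by $H_N^\psi$ on the assumption that Eve is online. By the chain rule the first quantity is at most the second, so the upper bound $Nw$ holds for both. However, $\psi^*$ need not maximize the first, so the assumption cannot be dropped.

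To see this, let $\lambda_R=\lambda_B=\lambda$, and cut the input into blocks after each slot without arrivals. Let $\psi'$ follow $\psi^*$, except in the second slot of a block that begins $RB,R$. There it sends both packets it holds, in random order. Under either strategy the blocks are i.i.d., so it suffices to compare the mean entropy of a block, given all its arrivals and batch sizes.

On the block $RB,R,\emptyset$, the strategy $\psi^*$ achieves $1/2$ bit, because the second batch size reveals the first output. The strategy $\psi'$ achieves $H(\frac12,\frac14,\frac14)=3/2$ bits. This block has probability $\lambda^3(1-\lambda)^3$. Longer blocks that begin $RB,R$ contribute only $O(\lambda^4)$, since each packet carries at most one bit. Thus, for small $\lambda$, $\psi'$ is better against an eavesdropper who may look ahead.

## III. The Mix with Two Inputs and Two Outputs

We now turn to the threshold rule of [1, Proposition 3]. We adopt the birth-death model to which that problem is reduced in [1, Section III-B], and do not rederive the reduction.

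Let $0<\lambda_B<\lambda_R$, so that $\rho=\beta/\alpha<1$. Packets leave in red-blue pairs as soon as a pair is present, which makes the two output links look identical. Blue packets are never dropped.

Let $X_k$ be the length of the red queue minus that of the blue queue, with $X_0=0$. A lone blue arrival lowers $X$ by one. A lone red arrival raises it by one unless the Mix drops the packet, which it may do when $X\ge0$. Otherwise $X$ is unchanged. The average queue length is

$$L=\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}E|X_k| .$$

The rule with threshold $m$ drops a lone red arrival exactly when $X=m$.

**Proposition 2** (cf. [1, Proposition 3])**.** *In this model, $L$ is minimized over all causal dropping rules by the threshold*

$$m^*=\min\{m\ge0:\rho^{m+1}\le1/2\}.$$

*That is, $m^*=0$ for $\rho\le1/2$, and $m^*=\lceil-1/\log\rho\rceil-1$ otherwise.*

The proof uses the view of a threshold as a base-stock level with a geometric shortfall, which is familiar from inventory theory [9].

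*Proof.* Let $P(Y=n)=(1-\rho)\rho^n$ for $n\ge0$. By detailed balance, the threshold $m$ gives $X$ the stationary law of $m-Y$, and so $L=E|m-Y|$. For every integer $m$,

$$E|m+1-Y|-E|m-Y|=2P(Y\le m)-1 .$$

Hence $E|m-Y|$ is minimized at the least median of $Y$, which is $m^*$.

Now take any rule with $L<\infty$, and let $\pi_N$ be the average of the laws of $X_0,\dots,X_{N-1}$. The numbers of steps $j+1\to j$ and $j\to j+1$ differ by at most one, so

$$\beta\pi_N(j+1)\le\alpha\pi_N(j)+1/N .$$

Along a subsequence attaining $L$, the $\pi_N$ have bounded first moments. They therefore have a limit point $\pi$ that is a probability law, with $\rho\pi(j+1)\le\pi(j)$ and $\sum_j|j|\pi(j)\le L$. Consequently

$$P(M=m)=\frac{\pi(m)-\rho\,\pi(m+1)}{1-\rho}$$

defines an integer random variable $M$, which we take independent of $Y$. The sum for $P(M-Y=j)$ telescopes to $\pi(j)$. Thus $L\ge E|M-Y|\ge E|m^*-Y|$. ∎

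## IV. Conclusions

For two Bernoulli inputs, one output, unit delay, and an online eavesdropper, the strategy of Ghaderi and Srikant has a simple description. The Mix uses the batch size whose words have the largest total weight, and picks a word in proportion to its weight. Optimality follows because the weights lie between 1 and 2. In the birth-death model for two outputs, the optimal threshold is the median of a geometric distribution. We have not determined the optimal single-output strategy for longer delays, or against an eavesdropper who may look ahead.
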